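# The Complexity of Scheduling On-the-Fly Algorithms for Bisimulation Metrics

Claude

*Autonomous unpublished manuscript*

***Abstract*—On-the-fly algorithms compute the bisimulation metric of a Markov Decision Process by updating pairs of states in an order chosen by a heuristic. We ask how close an efficient heuristic can come to the best schedule for a given system. Repeated sweeps are within a factor $O(H)$ of the best schedule, where $H=1/(1-\gamma)$. We prove that this is essentially optimal: for every $\varepsilon>0$, it is NP-hard to distinguish systems in which four updates per pair halve the error from systems in which $H^{1-\varepsilon}$ are needed. This holds with two actions and $H\ge |S|^{1/20}$, so no polynomial-time heuristic is within a subpolynomial factor of optimal unless P = NP.**

**We then show that the difficulty remains without any choice of action. An exact identity relates the progress of an arbitrary schedule to the maximum acyclic subgraph of a flow. Under the Unique Games Conjecture, it places the best possible ratio for Markov chains between $H/3$ and $\lceil H\ln 2\rceil$ for every fixed discount. All the lower bounds also apply to ordinary asynchronous value iteration.**

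## I. Introduction

Bisimulation metrics [1], [2] measure how differently two states of a probabilistic system behave. In a Markov Decision Process (MDP) they bound differences of optimal values, and so support state aggregation and policy transfer. They are expensive to compute, because the fixed-point iteration of [2] solves transportation problems for every pair of states in every round.

Comanici, Panangaden and Precup [3] showed that the pairs can be updated in any fair order, as in asynchronous dynamic programming [4]. They compared several schedules, including a version of prioritized sweeping [5], and found that some help while others hurt. This raises the question of how to choose one. Some systems are slow under every schedule, so the natural goal is a heuristic that is fast whenever some schedule is fast.

Later work has developed other algorithms for the metric [6], [7] and better orderings for value iteration [8], [9]. Lower bounds on schedule length are known for shortest paths and related relaxation problems [10], [11], and for controlled diffusion on undirected graphs [12]. These concern worst cases or particular families of graphs. We know of no earlier inapproximability result for the best schedule of a given system.

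We show that the goal is unattainable, and we identify what can be guaranteed instead.

- For MDPs, sweeping has approximation ratio $\lceil H\ln2\rceil$, and ratio $H^{1-\varepsilon}$ is NP-hard, even when $H$ is polynomial in the number of states (Theorem 1). The reduction is self-contained and does not use the PCP theorem.
- For Markov chains, we give a lower bound that applies to every schedule (Theorem 2 and Corollary 1). Under the Unique Games Conjecture (UGC) [13], it rules out every ratio below $H/3$ (Theorem 3). A product construction extends the hardness to almost-polynomial horizons (Theorem 4).

These results concern schedules of exact updates starting from zero, which include all four strategies studied in [3]. They do not limit methods that use other operations, such as policy iteration or extrapolation.

Section II defines the scheduling problem. Section III constructs a game, which Section IV turns into hard MDPs. Section V proves the identity, Section VI applies it to Markov chains, and Section VII concludes.

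## II. Bisimulation Metrics and Schedules

### A. Problem definition

Let $\langle S,A,P,R,\gamma\rangle$ be a finite MDP with rewards in $[0,1]$, and let $H=1/(1-\gamma)$. The bisimulation metric $d^*$ is the fixed point of
$$F(h)(s,s')=\max_a\big(|R_{sa}-R_{s'a}|+\gamma\,\mathcal T(h,P_{sa},P_{s'a})\big),$$
where $\mathcal T(h,P,Q)$ is the least expectation of $h$ under a coupling of $P$ and $Q$. The map $F$ is monotone and is a $\gamma$-contraction in the sup norm, whether or not its argument is a metric.

A *schedule* is a finite sequence of unordered pairs of states. Starting from $h_0=0$, step $k$ replaces the value at the $k$-th pair by its value under $F(h_{k-1})$. Monotonicity gives, by induction,
$$h_{k-1}\le h_k\le F(h_k)\le d^*.\tag{1}$$
Updating a set of pairs one at a time is therefore at least as good as updating them simultaneously, so single-pair steps lose no generality.

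A schedule is *successful* if it ends with $\|d^*-h\|_\infty\le\frac12\|d^*\|_\infty$. A *scheduler with ratio $\rho$* outputs a successful schedule at most $\rho$ times as long as the shortest one. It may take time polynomial in the input size and in $H$, and we give it $d^*$ for free. Any polynomial-time adaptive heuristic yields a scheduler, since we can record its updates.

### B. The guarantee of sweeping

**Proposition 1.** *There is a scheduler with ratio $\lceil H\ln 2\rceil$.*

*Proof:* Let $U$ be the set of pairs with $d^*>\frac12\|d^*\|_\infty$. Every successful schedule updates each pair in $U$. By contraction and (1), the error after $j$ sweeps through $U$ is at most $\max(\frac12,\gamma^j)\|d^*\|_\infty$. Finally, $\gamma^j\le e^{-j/H}$. ■

### C. Two-sided MDPs

Given transitions on a set $X$ of $N$ states, give every state of $X$ reward 1, and add a set $Z$ of $N$ absorbing states with reward 0. We call the result a *two-sided* MDP. Its metric equals $H$ on $X\times Z$ and 0 on all other pairs.

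There is only one coupling with a point mass. So for each $z\in Z$, the *column* $g=h(\cdot,z)$ evolves independently by
$$g(v)\leftarrow 1+\gamma\max_a\sum_u P_{va}^u\,g(u).\tag{2}$$
This is asynchronous value iteration on $X$.

The *load* of a schedule is its length divided by $N^2$. Its *progress* is the final average of $h/H$ over $X\times Z$, which is one minus the relative $L_1$ error. A successful schedule has progress at least $\frac12$.

The presence of bisimilar states in these MDPs is inessential. Changing each reward by at most $\theta$ changes $d^*$ and all iterates by at most $2\theta H$, and can make all rewards distinct.

## III. A Game That Checks a Formula

We encode a truth assignment as a small set of *labels*. We then build a game with polynomially many positions. If the formula is satisfiable, a prover can confine the play to the labels of one assignment. If it is not, the prover cannot confine the play even to a far larger set.

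The use of codes and hashing to create gaps in monotone minimization problems goes back to Umans [14] and Marx [15]. Recovering a list of strings from lists for their halves is familiar from group testing [16]. Here the decoding must be carried out by a game that remembers only a constant number of field elements.

### A. Labels and rules

Let $\Psi$ be a 3-CNF formula with variables $x_0,\dots,x_{n-1}$ and $n$ clauses. By padding, we take $n$ to be a large power of two. Choose primes $q\ge n^8$ and $p$ with
$$2n^2q^4\le p\le4n^2q^4.$$

A *block* is a dyadic subinterval $I$ of $[n]=\{0,\dots,n-1\}$. There are $2n-1$ blocks. For $w\in\{0,1\}^I$ and $y\in\mathbb F_p$, the *fingerprint* of $w$ is
$$\phi_y(w)=\sum_{j\in I}w_jy^j\in\mathbb F_p .$$
A *test* is a vector $\lambda\in\mathbb F_q^n$ that is either a unit vector $\mathbf 1_j$ or one of the vectors $\lambda^t=(1,t,\dots,t^{n-1})$ with $t\in\mathbb F_q$. We write $\langle\lambda,w\rangle=\sum_{j\in I}\lambda_jw_j$.

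A *label* is a triple $(I,t,b)$ with $I$ a block and $t,b\in\mathbb F_q$. The labels *of* an assignment $w$ are the triples $(I,t,\langle\lambda^t,w|_I\rangle)$. They form a $1/q$ fraction of all labels.

The game is played by the prover against chance. All draws are uniform.

1) **Start.** Chance draws $y\in\mathbb F_p$, and the prover names $c\in\mathbb F_p$. Chance then draws a clause, and the prover picks one of its literals, written $x_j=b$. Play moves to $\mathrm{Check}([n],y,c,\mathbf 1_j,b)$.

2) **$\mathrm{Check}(I,y,c,\lambda,b)$.** With probability $\frac12$, play moves to $\mathrm{Split}(I,y,c,\lambda,b)$. Otherwise chance draws $t\in\mathbb F_q$, and the prover names $b'\in\mathbb F_q$. A fair coin then either ends the game at the label $(I,t,b')$ or moves play to $\mathrm{Split}(I,y,c,\lambda^t,b')$.

3) **$\mathrm{Split}(I,y,c,\lambda,b)$.** If $|I|=1$, the game *accepts* when some $w\in\{0,1\}^I$ has $\phi_y(w)=c$ and $\langle\lambda,w\rangle=b$, and *rejects* otherwise. If $I$ has halves $I_0,I_1$, the prover names $c_0\in\mathbb F_p$ and $b_0\in\mathbb F_q$. A fair coin then chooses between $\mathrm{Check}(I_0,y,c_0,\lambda,b_0)$ and $\mathrm{Check}(I_1,y,c-c_0,\lambda,b-b_0)$.

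### B. Analysis

**Lemma 1.** *If $w$ satisfies $\Psi$, the prover can ensure that the game accepts or ends at a label of $w$.*

*Proof:* The prover picks a literal that is true under $w$, and always names the true fingerprint or test value of the relevant restriction of $w$. Both quantities are additive over halves. ■

**Lemma 2.** *Let $\Psi$ be unsatisfiable, and let $\Lambda$ be a set of fewer than $q^2/(16n)$ labels. Under every strategy, the game rejects or ends at a label outside $\Lambda$ with probability at least $1/(16n^5)$.*

*Proof:* We define sets $L_I\subseteq K_I\subseteq\{0,1\}^I$, starting with the smallest blocks. Let $K_I=\{0,1\}^I$ if $|I|=1$, and $K_I=L_{I_0}\times L_{I_1}$ otherwise. Let $L_I$ consist of those $w\in K_I$ for which $(I,t,\langle\lambda^t,w\rangle)\in\Lambda$ for at least $q/2$ values of $t$.

*The lists are short.* Distinct strings define distinct polynomials of degree less than $n$, so they share fewer than $n$ labels in block $I$. If $L_I$ had $\ell=\lfloor q/(2n)\rfloor$ distinct members, inclusion-exclusion would give
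$$|\Lambda|\ge \frac{\ell q}2-\frac{\ell^2n}2\ge\frac{\ell q}4\ge \frac{q^2}{16n}.$$
Hence $|L_I|\le q$ and $|K_I|\le q^2$ for every block.

*Fingerprints usually identify strings.* Call $y$ *good* if $\phi_y$ is injective on every $K_I$. These sets do not depend on $y$, and two distinct strings collide for fewer than $n$ values of $y$. So at most $2n\cdot\frac{q^4}2\cdot n\le p/2$ values are not good. Fix a good $y$.

Call $\mathrm{Check}(I,y,c,\lambda,b)$ *false* if no $w\in L_I$ has $\phi_y(w)=c$ and $\langle\lambda,w\rangle=b$. Define a false Split in the same way, with $K_I$ in place of $L_I$.

*From a false Check,* with probability at least $\frac18$ the game ends outside $\Lambda$ or reaches a false Split on the same block. This is clear if the Split with the same arguments is false. Otherwise that Split has a witness $w\in K_I\setminus L_I$, which is the only member of $K_I$ with fingerprint $c$. With probability at least $\frac14$, chance draws a $t$ such that $(I,t,\langle\lambda^t,w\rangle)\notin\Lambda$. If the prover then names $b'=\langle\lambda^t,w\rangle$, one side of the coin ends the game outside $\Lambda$. For any other $b'$, the other side leads to a false Split.

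*From a false Split,* the game rejects if $|I|=1$. Otherwise at least one of the two next Checks is false, because witnesses for both would concatenate to a witness in $K_I$.

A false Check on $[n]$ therefore leads to one of the required endings with probability at least $\frac18\cdot16^{-\log_2n}=1/(8n^4)$.

Finally, consider the start. For good $y$, at most one $w\in L_{[n]}$ has the fingerprint $c$ named by the prover. If there is none, the first Check is false. If there is one, it violates some clause, and the first Check is false whenever that clause is drawn. The total probability is at least $\frac12\cdot\frac1n\cdot\frac1{8n^4}$. ■

*Remark.* Read chance moves as AND gates, prover moves as OR gates, and labels as inputs. Lemmas 1 and 2 then show that the minimum weight of a satisfying assignment of a monotone circuit is NP-hard to approximate within a fixed power of the circuit size. The earlier results that we know give subpolynomial factors [17], allow negations inside the circuit [14], or assume the hardness of planted dense subgraph [18].

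## IV. Scheduling for MDPs

### A. The construction

We turn the game into transitions on a set $X$ with two actions.

The *core* consists of the positions of the game and the intermediate stages of its moves. Each choice of the prover is spelled out in binary, one action per bit, with unused codes mapped to a default choice. At chance states the two actions agree. The start state is denoted by $o$.

There are $O(np^2q^2)$ Check and Split positions, each with $O(pq)$ intermediate stages, and the opening moves add $O(np^2)$ states. So the core has size
$$M=O(n^7q^{15})\le q^{16}.$$

For every label we add $M$ states, called its *tokens*. The endings of the game are connected as follows.

- Ending at a label leads to a uniformly random token of that label.
- Rejecting leads to a uniformly random token among all tokens.
- Accepting leads to $o$, and every token leads to $o$.

Apart from the transitions into $o$, the graph is acyclic. From any core state, a token or a return to $o$ is reached within $D=O(\log n\log q)$ steps. The number $N=|X|$ satisfies
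$$nq^2M\le N\le 2nq^2M.$$

We take the two-sided MDP on $X$ with $H=q$. It has $|S|=2N\le H^{20}$ states.

### B. The two cases

**Lemma 3.** *If $\Psi$ is satisfiable, then for every $\eta\in(0,1)$ some schedule of load at most $2+2\ln(1/\eta)$ leaves error at most $\eta H$ at every pair.*

*Proof:* We treat each column separately. Fix a satisfying assignment $w$. A *round* updates the tokens of the labels of $w$, and then the core in reverse topological order, ending at $o$. It takes at most $2nqM\le2N/H$ updates.

By (2), an update sets the error $H-g(v)$ to at most $\gamma$ times the mean error of the successors under either action. Use the actions from Lemma 1. Every state that they reach is updated in the round, after its successors other than $o$. So each round multiplies the error at $o$ by at most $\gamma$.

After $\lceil H\ln(1/\eta)\rceil$ rounds, the error at $o$ is at most $\eta H$. One pass through all tokens and then the core extends this bound to every state. The total is at most $N(2+2\ln(1/\eta))$ updates. ■

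For the other case, put
$$\delta=\frac1{32n^5},\qquad W=\Big\lfloor\frac{Mq^2}{40n}\Big\rfloor,\qquad G=(D+1)\Big(1+\frac1\delta\Big).$$

**Lemma 4.** *If $\Psi$ is unsatisfiable, then $W$ or fewer consecutive updates in a column raise its maximum value by at most $G$.*

*Proof:* Let $m$ be the maximum before these updates, and let $g$ be the column after them. Call a token *stale* if it was not among those updated. Stale tokens have $g\le m$.

Let $\Lambda$ be the set of labels that had more than half of their tokens updated. Then $|\Lambda|\le2W/M<q^2/(16n)$. A label outside $\Lambda$ leads to a stale token with probability at least $\frac12$. So does rejection, because $W$ is less than half the number of tokens. By Lemma 2, under any choice of actions, a play from $o$ ends at a stale token with probability at least $\delta$.

By (1), each state $v$ has an action $a$ with
$$g(v)\le1+\sum_uP_{va}^u\,g(u).$$
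Follow these actions through one play from $o$. The play ends within $D$ steps, at $o$ or at a token, and all of these states have value at most $1+g(o)$. If $g(o)>m$, we obtain
$$g(o)\le D+\delta m+(1-\delta)(1+g(o)).$$
So in either case $g(o)\le m+(D+1)/\delta$. Every state reaches $o$ within $D+1$ steps, and hence $g\le g(o)+D+1\le m+G$ everywhere. ■

We can now state the main result.

**Theorem 1.** *For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish the following cases for two-sided MDPs with two actions and $|S|^{1/20}\le H\le|S|$:*

*(a) some schedule of load at most 4 is successful;*

*(b) every schedule with progress at least $\frac12$ has load at least $H^{1-\varepsilon}$.*

*Consequently, unless P = NP, no scheduler has ratio $O(H^{1-\varepsilon})$ for any $\varepsilon>0$, and none has ratio $|S|^{o(1)}$.*

*Proof:* Let $\kappa=\lceil8/\varepsilon\rceil$, and choose the prime $q$ in $[n^\kappa,2n^\kappa]$. The construction then takes polynomial time. If $\Psi$ is satisfiable, Lemma 3 with $\eta=\frac12$ gives (a).

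Suppose $\Psi$ is unsatisfiable. By Lemma 4, a column that receives $k$ updates has all its values at most $G(k/W+1)$. Averaging over columns, a schedule of load $K$ and progress at least $\frac12$ satisfies
$$H/2\le G\,(KN/W+1).$$
We have $N/W\le100n^2$ and $G=O(n^5\log^2n)$. So for large $n$,
$$K\ge H/n^8\ge H^{1-\varepsilon}.$$

For the last statement, apply the reduction with $\varepsilon/2$. The length of the scheduler's output then decides $\Psi$. ■

Both lemmas concern a single column. The same gap therefore holds when only one prescribed distance is wanted, and it holds for asynchronous value iteration.

## V. An Energy Identity for Markov Chains

The hardness in Theorem 1 comes from choosing among optimal policies. We now study systems with a single action, where only the order of the updates is at stake.

### A. Networks

A *network* consists of a finite set $X$, an entry distribution $\nu$, and a substochastic matrix $Q$ whose random walk terminates almost surely. The sequence of states visited by the walk is its *trajectory*.

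A word $\sigma_1\cdots\sigma_m$ over $X$ defines errors $e_0,e_1,\dots,e_m$. We start from $e_0=\mathbf 1$, and step $k$ replaces coordinate $\sigma_k$ by the same coordinate of $Qe_{k-1}$. The errors never increase. In a two-sided chain with transition matrix $P$, the quantity $1-g/H$ follows this rule with $Q=\gamma P$.

A word *carries* a trajectory if the reversed trajectory is a subsequence of the word. The following description is folklore.

**Lemma 5.** *The probability that $\sigma_1\cdots\sigma_k$ carries the trajectory from $v$ is $1-e_k(v)$. If a word leaves all errors at most $\theta$, then its $j$-fold repetition leaves all errors at most $\theta^j$.*

*Proof:* We use induction on $k$. If $\sigma_k\ne v$, neither quantity changes. If $\sigma_k=v$, match the first state of the trajectory to this letter and condition on the first transition. The second claim holds because a word acts on errors as a nonnegative linear map. ■

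### B. The identity

Let $\mu=\nu(I-Q)^{-1}$ be the vector of expected visit counts, and let $f(u,v)=\mu_uQ_{uv}$ be the flow. Define
$$\mathcal E(e)=\sum_v\mu_ve_v^2-\sum_{u,v}f(u,v)e_ue_v,$$
$$\operatorname{adv}(f)=\max_\pi\sum_{u,v}f(u,v)\operatorname{sgn}(\pi(u)-\pi(v)),$$
where $\pi$ ranges over the linear orders of $X$. Thus $\operatorname{adv}(f)$ is the largest amount by which the flow in one direction of an order exceeds the flow in the other.

The row and column sums of $f$ are at most $\mu$, so $\mathcal E\ge0$. Also $\mathcal E(\mathbf 1)=1$, since this is the probability of termination.

For symmetric $f$, the decrease of $\mathcal E$ under Gauss-Seidel updates is classical [4]. In general there is an extra term, which turns out to be the advantage of a random order.

**Theorem 2.** *Given a word $\sigma_1\cdots\sigma_m$, let $\Delta_k=e_{k-1}(\sigma_k)-e_k(\sigma_k)$. Let $T_v\in\{1,\dots,m,\infty\}$ be independent random variables with $\Pr[T_v>k]=e_k(v)$. Then*
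$$\sum_k\big(\mu_{\sigma_k}+f(\sigma_k,\sigma_k)\big)\Delta_k^2=1-\mathcal E(e_m)+\mathbb E\sum_{u,v}f(u,v)\operatorname{sgn}(T_u-T_v),$$
*where ties have sign 0. The last term is at most $\operatorname{adv}(f)$.*

*Proof:* Consider step $k$, and write $v=\sigma_k$, $e=e_{k-1}$ and $\Delta=\Delta_k$. Expanding the quadratic form gives
$$\mathcal E(e_k)-\mathcal E(e)=\mu_v(\Delta^2-2e_v\Delta)-f(v,v)\Delta^2+\Delta\sum_u\big(f(u,v)+f(v,u)\big)e_u.$$
The update rule says that $\sum_uf(v,u)e_u=\mu_v(e_v-\Delta)$. So the right side equals
$$-\big(\mu_v+f(v,v)\big)\Delta^2+\sum_{u\ne v}\big(f(u,v)-f(v,u)\big)\Delta e_u .$$
For $u\ne v$ we have $\Delta e_u=\Pr[T_v=k<T_u]$. Summed over all steps, the second term becomes
$$\sum_{u\ne v}\big(f(u,v)-f(v,u)\big)\Pr[T_v<T_u],$$
which is the stated expectation. Breaking ties uniformly at random produces a linear order and leaves that expectation unchanged. ■

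For a doubly stochastic $N\times N$ matrix $P$, write $\beta(P)=\operatorname{adv}(P/N)$.

**Corollary 1.**

*(a) In any network, a word that leaves all errors at most $\frac12$ has length at least*
$$\frac{\big(\sum_v\sqrt{\mu_v}\big)^2}{4+4\operatorname{adv}(f)}.$$

*(b) Let $Q=\gamma P$ with $P$ doubly stochastic. If a word of length $KN$ leaves mean error at most $\theta<1$, then*
$$K\ge\frac{H(1-\theta)^2}{1-\theta^2+H\beta(P)}.\tag{3}$$

*Proof:* (a) If $v$ is updated $k_v$ times, its squared decrements sum to at least $1/(4k_v)$. Hence $\sum_v\mu_v/(4k_v)\le1+\operatorname{adv}(f)$, and the Cauchy-Schwarz inequality gives the bound.

(b) Take $\nu$ uniform. Then $\mu_v=H/N$ and $\operatorname{adv}(f)\le H\beta(P)$. Let $\bar e$ be the final mean error. Since $e^\top Pe\le\|e\|_2^2$, we have $\mathcal E(e_m)\ge\|e_m\|_2^2/N\ge\bar e^2$. The decrements sum to $N(1-\bar e)$, so their squares sum to at least $N(1-\bar e)^2/K$. Theorem 2 now gives (3) with $\bar e$ in place of $\theta$, and the right side of (3) is decreasing in $\theta$. ■

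Part (a) applies to the bisimulation metric of any Markov chain. On the pairs $v$ with $d^*(v)>0$, set $Q_{vu}=\gamma\,\omega_v(u)d^*(u)/d^*(v)$, where $\omega_v$ is an optimal coupling for $d^*$. Using $\omega_v$ in each transportation problem shows by induction that $1-h_k/d^*\ge e_k$. So the bound holds for every schedule that reaches $h\ge d^*/2$.

## VI. Scheduling for Markov Chains

### A. Fixed discount

We use the following theorem of Guruswami, Håstad, Manokaran, Raghavendra and Charikar [19]. Assume the UGC and fix $\eta>0$. For directed graphs of total edge weight 1, it is NP-hard to distinguish whether some order has forward weight at least $1-\eta$, or every order has forward weight at most $\frac12+\eta$.

We may assume that the graph has no loops. Loop weight above $\eta$ excludes the first case, and a smaller amount can be deleted at the cost of changing $\eta$ by a constant factor.

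Call a transition $u\to v$ *wrong* for an order unless $v$ comes strictly before $u$.

**Lemma 6.** *Assume the UGC and fix $\xi>0$. For doubly stochastic $N\times N$ matrices $P$, it is NP-hard to distinguish the following cases:*

*(Y) the wrong transitions of some order have total mass at most $\xi N$;*

*(N) $\beta(P)\le\xi$.*

*Proof:* Take an instance $w$ of the problem above with $\eta=\xi/5$ and $n$ vertices, none isolated. In its second case, $\operatorname{adv}(w)\le2\eta$.

Let $b=\sum_v(\mathrm{out}(v)-\mathrm{in}(v))_+$. Placing the vertices with $\mathrm{out}>\mathrm{in}$ last, and ordering each side randomly, shows that $\operatorname{adv}(w)\ge b$. So if $b>2\eta$ we are in the first case, and we output a directed cycle of length at least $1/\xi$.

Otherwise let $N_0=\lceil n/\eta\rceil$, and make $n_v=\lceil N_0\max(\mathrm{in}(v),\mathrm{out}(v))\rceil$ copies of each vertex $v$. There are $N\le(1+3\eta)N_0$ copies in all. Put mass $N_0w(u,v)/(n_un_v)$ from each copy of $u$ to each copy of $v$. All row and column sums are at most 1, so adding further mass $N-N_0\le3\eta N$ gives a doubly stochastic matrix $P$.

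In the first case, reversing the good order and keeping copies together gives wrong mass at most $4\eta N$. In the second case, any order of the copies induces a random order of the vertices, by choosing one copy of each vertex independently. Hence $\beta(P)\le2\eta+3\eta$. ■

**Lemma 7.** *In case (Y), for $Q=\gamma P$ and $\theta\in(0,1)$, some word of length at most $N\big(1+H\xi\lceil H\ln(1/\theta)\rceil/\theta\big)$ leaves all errors at most $\theta$.*

*Proof:* One pass in the given order carries every trajectory that has no wrong transition. From a uniform start, the expected number of wrong transitions is at most $H\xi$. So after this pass, at most $NH\xi/\theta$ states have error above $\theta$. Sweep these states $\lceil H\ln(1/\theta)\rceil$ times, as in Proposition 1. ■

**Theorem 3.** *Assume the UGC, and fix a rational $\gamma\in(0,1)$ and $\eta\in(0,\frac12)$. For two-sided Markov chains with discount $\gamma$, it is NP-hard to distinguish the following cases:*

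*(a) some schedule of load at most $1+\eta$ leaves error at most $\eta H$ at every pair;*

*(b) every schedule with progress at least $\frac12$ has load at least $(1-\eta)H/3$.*

*So unless P = NP, no scheduler has a ratio below $H/3$.*

*Proof:* Apply Lemma 6 with $\xi$ small in terms of $H$ and $\eta$. In case (Y), Lemma 7 gives (a). In case (N), the columns together form a disjoint union of copies of $P$, which has the same value of $\beta$. Inequality (3) with $\theta=\frac12$ gives load at least $H/(3+4H\xi)$. ■

### B. Long horizons

We amplify the gap by substituting a network into itself. Fix a power of two $C\ge32$, and put
$$J=2\log_2(4C),\qquad r=\lceil\log_2(4CJ)\rceil.$$
Take $P$ from Lemma 6 with $\xi=1/(8C^2)$, and let $n$ now denote its number of states. Let $B$ be the network with matrix $(1-1/C)P$ and uniform entry. Lemma 7 and inequality (3), applied with $H=C$, give two facts.

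- In case (Y), some word of length at most $2n$ carries the trajectory of $B$ with probability at least $\frac34$, from every start.
- In case (N), every word shorter than $Cn/8$ carries it with probability less than $\frac14$, from the uniform start.

Let $\mathcal N_0$ be a single state that terminates at once. The network $\mathcal N_{j+1}$ has $J$ copies of $\mathcal N_j$, called *boxes*, for each state $v$ of $B$. Its walk follows a trajectory of $B$. Each visit to $v$ becomes a *stage*, which runs the $J$ boxes of $v$ in turn, each from its entry distribution until termination.

The network $\mathcal N_j$ has $N_j=(nJ)^j$ states. By induction, its expected trajectory length is $\tau_j=(CJ)^j$ from the entry distribution, and at most $\tau_j$ from any state.

**Lemma 8.** *In case (Y), some word of length at most $(2r)^jN_j$ carries the trajectory of $\mathcal N_j$ with probability at least $\frac12$, from every start. In case (N), every word shorter than $(C/16)^jN_j$ carries it with probability at most $\frac12$, from the entry distribution.*

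*Proof:* Both claims are clear for $j=0$. Assume them for $j$.

In case (Y), repeat the word for $\mathcal N_j$ a total of $r$ times, so that it fails with probability at most $1/(4CJ)$. In the word for $B$, replace each letter $v$ by one copy of this repeated word for each box of $v$, last box first. The result carries a trajectory whenever the outer trajectory and all runs through boxes are carried. There are at most $CJ$ such runs in expectation, so the failure probability is at most $\frac14+\frac14$. The length is at most $2nJr(2r)^jN_j=(2r)^{j+1}N_{j+1}$.

In case (N), let $m=(C/16)^jN_j$, and let $\sigma$ be shorter than $(C/16)nJm$. For each $v$, mark every $(Jm/2)$-th letter of $\sigma$ among those that belong to boxes of $v$. Replacing each marked letter by its $v$ and deleting the others gives a word $\sigma'$ shorter than $Cn/8$.

Match the trajectory to $\sigma$ greedily, reading $\sigma$ from the right. When a stage at $v$ begins, let its *window* be the next $Jm/2$ letters belonging to $v$, or all remaining ones if there are fewer. Call the stage *fast* if its window carries it.

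The window is determined by the past, and at least $J/2$ boxes have fewer than $m$ letters in it. The runs through these boxes are independent. So, given the past, the stage is fast with probability at most $2^{-J/2}=1/(4C)$. There are $C$ stages in expectation, so some stage is fast with probability at most $\frac14$.

If $\sigma$ carries the trajectory and no stage is fast, then the matching passes a marked letter of $v$ during each stage at $v$. In that event $\sigma'$ carries the outer trajectory, which has probability less than $\frac14$. ■

The Exponential Time Hypothesis (ETH) implies that 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ [20].

**Theorem 4.** *Assume the UGC and the ETH. For every $\varepsilon\in(0,\frac12)$ there is $c>0$ such that no polynomial-time algorithm distinguishes the following cases for two-sided Markov chains with $|S|^{c/\log\log|S|}\le H\le|S|$:*

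*(a) some schedule of load at most $H^\varepsilon$ is successful;*

*(b) every schedule with progress at least $\frac12$ has load at least $H^{1-\varepsilon}$.*

*Proof:* Make $\mathcal N_L$ stochastic by restarting it from its entry distribution whenever it terminates. Form the two-sided chain with $H=32\tau_L$. A trajectory of a column is now a sequence of runs of $\mathcal N_L$, cut off at an independent geometric time of mean $H$.

In case (Y), let $k$ be the number of restarts before the cutoff. The unfinished part of the last run has mean length at most $\tau_L$. Wald's identity therefore gives $\tau_L\,\mathbb E[k]\le H+\tau_L$, so the expected number of runs is at most 34. With probability at least $\frac34$ there are at most 136 runs. Ten repetitions of the word from Lemma 8 fail on a given run with probability at most $2^{-10}$. Hence 1360 repetitions leave all errors at most $\frac12$, at load at most $1360(2r)^L$.

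In case (N), consider a column with fewer than $(C/16)^LN_L$ updates, and any start. If the trajectory is carried, then either the cutoff falls within the first four runs, or the second, third and fourth runs are all carried. Each of these events has probability at most $\frac18$. So all values in the column are at most $H/4$. Progress $\frac12$ therefore requires load at least $\frac14(C/16)^L$.

Since $J$ and $r$ are $O(\log C)$, we can fix $C$ with
$$2r\le(CJ)^{\varepsilon/2}\qquad\text{and}\qquad C/16\ge(CJ)^{1-\varepsilon/2}.$$
Then (a) and (b) follow for large $L$.

Finally, start from a formula with $m$ clauses, so that $n=m^{O(1)}$. Taking disjoint copies of $P$ if necessary, assume $n\ge 16C$, which ensures $H\le|S|$. Let $L=\lceil\sqrt m\rceil$. Then $L\le\log_2H\le\log_2|S|=O(L\log L)$, which gives the stated range of $H$. A polynomial-time algorithm would decide the formula in time $2^{O(\sqrt m\log m)}$. ■

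### C. Fixed orders

The picture changes if we compete only with Gauss-Seidel schedules, which repeat a single order. For networks, and hence for evaluating a fixed policy or coupling, a polylogarithmic ratio is then possible.

**Proposition 2.** *Suppose that $K$ sweeps in some fixed order leave all errors of an $N$-state network at most $\frac12$. Then a word with the same property, consisting of $O(K\log^2N\log\log N)$ sweeps, can be found in time polynomial in the input size and $K$.*

*Proof:* A trajectory is carried by $j$ sweeps exactly when it has fewer than $j$ wrong transitions. By Lemma 5, the unknown order therefore has at most $2K$ wrong transitions in expectation, from every start.

Let $U$ be the set of starts not yet served, initially $X$, and compute the flow $f$ for the uniform distribution on $U$. The $O(\log N\log\log N)$-approximation for weighted feedback arc set [21] finds an order with wrong flow $\lambda=O(K\log N\log\log N)$.

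At least half of $U$ has at most $2\lambda$ wrong transitions in expectation. For these starts, $\lfloor4\lambda\rfloor+1$ sweeps carry the trajectory with probability at least $\frac12$. Repeat $O(\log N)$ times and concatenate the words. ■

## VII. Conclusion and Future Work

An on-the-fly schedule can be shorter than repeated sweeping by a factor of order $H$. We have shown that, unless P = NP, no efficient heuristic can guarantee even a factor $H^\varepsilon$ of this saving. Under the UGC, a similar conclusion holds for Markov chains, with constants that differ by a factor of about two. Guarantees for scheduling heuristics must therefore rely on structure in the system, or compare against a restricted class of schedules, as in Proposition 2.

Two questions remain open. The exponent $1/20$ in Theorem 1 has not been optimized, and the best ratio as a function of $|S|$ alone is unknown. For Markov chains, Theorem 4 stops just short of polynomial horizons, so a scheduler with ratio $|S|^{o(1)}$ may still exist for them.
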